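# A Polylogarithmic Approximation for Mobile Robot Patrolling in Arbitrary Undirected Environments with Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a patrolling game a robot moves on a graph, while an intruder who knows its strategy and watches its moves chooses when and where to attack. The known algorithms that approach the optimum on arbitrary graphs take exponential time. We consider the basic model, with one patroller, one turn per move, and detection at the current vertex only. For every undirected graph with $n$ vertices and arbitrary penetration times, we compute in deterministic polynomial time a strategy whose worst-case capture probability is within a factor $O(\log^6 n)$ of the optimum over all history-dependent strategies. The strategy has $O(n^3)$ memory states. It needs neither slack in the penetration times nor extra speed. The analysis rests on an entropy bound, which limits how often a good patrol can bring targets to the edge of its reach. We also show that the symmetry of the graph is essential. On directed graphs the optimum is NP-hard to approximate within $2^{\log^{1-\delta}n}$, for every fixed $\delta\in(0,1)$.

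## 1. Introduction

A robot that guards several *targets* cannot be near all of them at once. An *intruder* needs a known number of turns to break into a target, and is captured if the *patroller* arrives in the meantime. An intruder who can watch the robot will wait for the most favorable moment. A good *patrolling strategy* must therefore threaten every target after every possible sequence of moves. The central algorithmic problem is to find such a strategy efficiently in an environment of arbitrary shape.

### 1.1. Game Theoretical Patrolling and Its Algorithms

Early models considered perimeters [1], or random routes among areas without a topology [2]. Basilico, Gatti and Amigoni [3, 4] formulated the game on arbitrary graphs. They search for a deterministic strategy by backtracking, and for a Markovian strategy by non-convex programming. They leave the computation of approximate solutions open [3, Section 5.2.2].

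Brázdil et al. [5] proved that optimal strategies exist in the zero-sum game and may depend on unboundedly long histories. They compute additive approximations in exponential time, and observe that an additive error below $1/n$ is NP-hard to achieve. Ho and Ouaknine [6] proved that the deterministic problem with travel times is PSPACE-complete. Finite-memory strategies can be optimized numerically, as in [7], but no bound relates the result to the optimum. Efficient algorithms with guarantees exist for fully connected environments [5, 8], and for latency-type objectives without hard deadlines [9, 10].

To the best of our knowledge, no polynomial-time algorithm with a subpolynomial ratio for the capture probability was known on general undirected graphs. Nor was it known that strategies of polynomial size can achieve such a ratio. Markovian strategies cannot, as Section 2.2 shows.

### 1.2. Main Original Contributions

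The results concern one patroller that crosses one arc per turn and senses only its current vertex.

- On **undirected** graphs, we give a deterministic polynomial-time $O(\log^6 n)$-approximation of the optimal capture probability. The benchmark may use unlimited memory, and the penetration times are arbitrary and respected exactly. The algorithm also handles a different required probability for each target, with $n$ replaced in the ratio by $n/p_{\min}$, where $p_{\min}$ is the smallest requirement.
- On **directed** graphs, we prove that approximation within $2^{\log^{1-\delta}n}$ is NP-hard for every fixed $\delta\in(0,1)$.

### 1.3. Structure of the Paper

Section 2 defines the problem and states the results. Section 3 presents and analyzes the algorithm. Section 4 proves the hardness result. Section 5 treats uncertain valuations and imperfect detection, and Section 6 concludes.

## 2. Problem Formulation and Overview of the Main Results

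### 2.1. Patrolling Setting

A *setting* consists of a directed graph $G=(V,A)$ with $n\ge2$ vertices, a nonempty set $T\subseteq V$ of targets, and a positive integer *penetration time* $d(t)$ for each target. Penetration times may be written in binary. Every vertex has an outgoing arc, and loops are allowed. The setting is *undirected* if $A$ is symmetric. The number of steps of a walk $P$ is $|P|$.

A *strategy* is a probability law on infinite walks $w_0,w_1,\dots$. In particular, the patroller chooses where to start. A *history* is a prefix $h_k=(w_0,\dots,w_k)$ of positive probability. An attack on $t$ after $h_k$ is captured with probability
$$c(h_k,t)=\Pr\big(t\in\{w_{k+1},\dots,w_{k+d(t)}\}\mid h_k\big).$$

### 2.2. Game Model

The patroller commits to a strategy. The intruder knows it, observes the walk, and attacks at most once.

A strategy *meets the demands* $p:T\to(0,1]$ if $c(h,t)\ge p(t)$ for all histories $h$ and targets $t$. The *value* of a strategy is $\inf_{h,t}c(h,t)$. We write $\mathrm{val}$ for the supremum of the values of all strategies.

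The worst history is the relevant one, because the intruder can wait for it. Related facts appear in [5].

**Proposition 2.1.** *If no strategy meets $p$, then under every strategy there are, almost surely, a turn $k$ and a target $t$ with $c(h_k,t)<p(t)$.*

*Proof.* Viewed as vectors of prefix probabilities, strategies form a compact set. The function
$$\sum_{k\ge0}2^{-k-1}\sum_{h_k}\max_t\big(p(t)\Pr(h_k)-c(h_k,t)\Pr(h_k)\big)^+$$
is continuous and positive on this set, so it is at least some $\beta>0$. It is at most the probability that a demand is ever violated. The continuation after any history is again a strategy. Hence a violation has conditional probability at least $\beta$ after every history, and Lévy's zero-one law gives the claim. $\Box$

We use a simple kind of strategy. In a *route strategy*, each vertex $u$ in use has a list of walks starting at $u$, called *routes*, with adoption probabilities summing to at most 1. At each turn the patroller draws from the list of its current vertex. If a route is drawn, it replaces the current route. Otherwise the patroller continues the current route, or moves to a fixed neighbor in use if no route is in progress.

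**Proposition 2.2.** *If $\mathrm{val}>0$, then some strategy has value at least $1/(4n^2)$.*

*Proof.* Consider the vertices visited by a strategy of positive value. Within this set, each vertex has a nonempty walk of length at most $\min\{d(t),n\}$ to each target $t$. Use these walks as routes, each adopted with probability $1/(2n^2)$. A route is replaced with probability at most $1/(2n)$ per turn, so it is completed with probability at least $1/2$. $\Box$

Markovian strategies can be far worse. Take a path with $n\ge3$ vertices whose two ends are targets with penetration time $n-1$. From either end, only the straight walk reaches the other end in time. Under a Markovian strategy the probabilities of the two straight walks have product at most $4^{2-n}$. The value is therefore at most $2^{2-n}$.

### 2.3. Summary of the Main Results

For rational demands $p$, let $p_{\min}=\min_t p(t)$ and $\Lambda=\lceil\log_2(n/p_{\min})\rceil$.

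**Theorem 2.3.** *There is a deterministic polynomial-time algorithm that, given an undirected setting and demands $p$, does one of the following:*

1. *It reports correctly that no strategy meets $p$.*
2. *It returns a strategy with $O(n^3)$ memory states that meets $p/\rho$, where $\rho=O(\Lambda^6)$. The guarantee holds even if the intruder also sees the memory state.*

**Corollary 2.4.** *In every undirected setting, a strategy of value $\Omega(\mathrm{val}/\log^6 n)$ can be computed in deterministic polynomial time.*

*Proof.* Run the algorithm with the constant demands $1,\frac12,\frac14,\dots$, down to the first that is at most $1/(4n^2)$. Throughout, $\Lambda=O(\log n)$. If every run reports infeasibility, then $\mathrm{val}=0$ by Proposition 2.2. Otherwise the first successful demand $p$ satisfies $\mathrm{val}\le2p$. $\Box$

**Theorem 2.5.** *For every fixed $\delta\in(0,1)$, it is NP-hard to approximate $\mathrm{val}$ within a factor $2^{\log^{1-\delta}n}$ on directed graphs. This holds for strongly connected graphs with only two distinct penetration times, both polynomial in $n$.*

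## 3. Finding Approximately Optimal Strategies in Undirected Environments

This section proves Theorem 2.3. We review the techniques we build on (Section 3.1), describe the algorithm (Section 3.2), and prove its properties (Section 3.3).

### 3.1. Related Works

Building routes resembles regret-bounded vehicle routing, studied by Friggstad and Swamy [11]. The following ideas are borrowed.

- Cutting a walk according to its delay and reaching each piece directly comes from [11] and from work on orienteering [12, 13].
- Covering representatives and attaching the other targets by cheap trees appears in [11], and resembles the cycle contraction of [14].
- Bounding an observer's total surprise by an entropy is familiar from the theory of reputation [15].

These routing algorithms do not apply directly, because our routes must respect a second budget. That budget depends in turn on the routes chosen at all other vertices. The main new steps are the resolution of this circularity and the entropy bound of Lemma 3.4.

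### 3.2. Solving Algorithm

#### 3.2.1. Algorithm Overview

Where a target is barely reachable in time, the patroller must frequently adopt new routes. Other routes through that region are then unlikely to be completed. We record the necessary rate of switching as a *toll* on each vertex, and use only routes of small total toll. This restriction makes targets harder to reach, which raises the tolls again. The algorithm iterates until the tolls are stable.

We first normalize the input. If the targets lie in different components, we report infeasibility. Let $\Delta=\min_t d(t)$. If $\Delta\ge2n$, repeating a closed walk of length at most $2n$ through all targets captures every attack. So assume $\Delta<2n$.

Call $t$ *near* if $d(t)\le4\Delta$, and *far* otherwise. Put
$$D(t)=\min\{d(t),4\Delta\}+1<8n.$$
The *rounded demand* $q(t)$ is the largest number $2^{-j}$, with $j\ge0$ an integer, that does not exceed
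$$\frac{p(t)}{\lceil d(t)/\Delta\rceil}\ \text{ if $t$ is near},\qquad \max\Big\{\frac1n,\frac{p(t)}{\lceil d(t)/\Delta\rceil}\Big\}\ \text{ if $t$ is far}.$$
Then $q(t)\ge p_{\min}/(4n)$, so $q$ takes $O(\Lambda)$ values. Set
$$\zeta=2^{-\Lambda-3},\quad K=C_2\Lambda^4,\quad B=3K(\Lambda+3)+1,\quad \alpha=4B\big(5+\lceil\log_2 8n\rceil\big),$$
where $C_2$ is a sufficiently large integer constant. Note that $\zeta\le q(t)/2$ and $4\Delta\zeta\le1$. In what follows, neither $C_1$ nor any hidden constant depends on $C_2$, apart from those in the running time and the final ratio.

#### 3.2.2. Tolls and Margins

The algorithm maintains a set $U\subseteq V$ and tolls $\tau(u)\ge0$ that are multiples of $1/\Delta$. All walks lie in $G[U]$. A step from $u$ to $v$ has toll $\tau(u)+\tau(v)$. The toll $\tau(P)$ of a walk is the sum over its steps, so reversal does not change it. A walk is *light* if $\tau(P)<B$.

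The *margin* of $t$ at $u$ is the time to spare, discounted by the toll:
$$m(u,t)=\max_P\ (D(t)-|P|)^+\,2^{-\lfloor\tau(P)/B\rfloor}.$$
Here $P$ ranges over the nonempty walks from $u$ to $t$, and the margin is 0 if there is none. Margins are computed by finding the least toll for each length. They never increase when tolls rise or $U$ shrinks. They also have three further properties.

- **(M1)** For an integer $b\ge1$, every nonempty walk from $u$ to $t$ with toll below $bB$ has length at least $D(t)-2^{b-1}m(u,t)$.
- **(M2)** If $m(u,t)\ge1$, a maximizing walk has length at most $D(t)-m(u,t)$ and toll below $B(1+\log_2 8n)$.
- **(M3)** If a light walk of length $j$ joins $u$ and $u'$, then $m(u',t)\ge(m(u,t)-j)/2$.

The first two follow from the definition. For (M3) we may assume $m(u,t)>j$. Prefix the light walk to a maximizing walk. The length rises by $j$, and $\lfloor\tau(P)/B\rfloor$ rises by at most one.

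If $m(u,t)\ge1$, the *scale* of $t$ at $u$ is the number $s\in\{1,2,4,\dots\}$ with $s\le m(u,t)<2s$. The *class* $(s,q)$ at $u$ consists of the targets with scale $s$ and rounded demand $q$. We consider only nonempty classes.

#### 3.2.3. Building the Routes

Fix a vertex $u$ and a class $X$ of scale $s$ at $u$. A walk from $u$ is *admissible* if its toll is below $3B$. Its visit to $t\in X$ at step $j$ is *counted* if $1\le j\le D(t)+72s$. Counted visits may thus be somewhat late.

The class is *$\kappa$-coverable* if, for every nonempty $Y\subseteq X$, some admissible walk makes counted visits to at least $|Y|/\kappa$ distinct targets of $Y$.

**Lemma 3.1.** *There are a constant $C_1$ and a procedure* Cover*, running in time polynomial in $n$ and $B$, that either fails or returns at most $|X|$ routes from $u$ with the following properties:*

1. *Each route has toll at most $\alpha/4$ and length below $8n$.*
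2. *Each $t\in X$ is assigned a route that visits it at a step $j$ with $1\le j<D(t)-s/2$.*

*If $X$ is $\kappa$-coverable,* Cover *does not fail and returns at most $C_1\kappa\Lambda$ routes.*

*Proof.* By (M1), a counted visit of an admissible walk to $t$ occurs at a step in
$$(D(t)-8s,\ D(t)+72s].\tag{1}$$
Call $\lfloor D(t)/s\rfloor$ the *band* of $t$. Split $X$ into 81 parts according to the band modulo 81, and treat each part separately. By (1), the counted visits to one part occur in nondecreasing order of band. Define the *cost* of a walk $P$ as $|P|/s+\tau(P)/B$.

*Step 1: walks and trees.* Let $Y$ be the part, and repeat the following while $Y\neq\emptyset$.

Find an admissible walk with a longest sequence $t_1,\dots,t_r$ of counted visits to $Y$ in which consecutive targets differ. Dynamic programming over vertex, step, toll and last recorded target does this. Fail if $r=0$. If $X$ is $\kappa$-coverable, then $r\ge|Y|/\kappa$. End the walk at the last recorded visit, and call the subwalks between consecutive recorded visits *legs*.

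If the sequence contains at least $r/2$ distinct targets, store the walk. Call these targets its *roots*, and remove them from $Y$.

Otherwise, repeatedly delete the closed subwalk between two recorded visits to the same target, until no target repeats. More than $r/2$ legs are deleted. What remains is a nonempty admissible walk to $t_r$, so by (1) the deleted length is below $80s$. The deleted toll is below $3B$. Hence some deleted leg has cost below $166/r$. Its ends are distinct targets of $Y$. They have the same band, because the leg lies between two visits to one target. Remove one end from $Y$ and make it a child of the other, with this leg as the *link* between them.

In the end every target lies in a tree of links that hangs from a root and stays within one band. Suppose $X$ is $\kappa$-coverable. Each stored walk removes at least $|Y|/(2\kappa)$ targets. Each link costs at most $166\kappa/|Y|$ and removes one target. By harmonic sums, both the number of stored walks and the total cost of the links are $O(\kappa\log n)$.

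*Step 2: removing the lateness.* Take a stored walk $W$. At one counted visit of each root, insert a closed traversal of its tree that uses each link twice. Call the result $W^+$.

Designate one visit of each target $t$ of these trees, within the traversal of its tree. Let $j(t)$ be the step of that visit in $W^+$. Let $a(t)$ and $y(t)$ be the length and the cost of all inserted material preceding it. Put $\lambda(t)=j(t)-D(t)$. The number $j(t)-a(t)$ is the step in $W$ of the counted visit to the root of $t$. Since $t$ shares the band of its root, (1) gives
$$-9s<\lambda(t)-a(t)<73s.\tag{2}$$

Group these targets by the pair $(\lfloor y(t)\rfloor,\lfloor2\lambda(t)/s\rfloor)$. Between two designated visits with the same $\lfloor y\rfloor$, the inserted material has length below $s$ and toll below $B$. By (2), each value of $\lfloor y\rfloor$ therefore gives $O(1)$ groups. If $X$ is $\kappa$-coverable, there are $O(\kappa\log n)$ groups over all stored walks.

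Each group receives one route. Let $t'$ be its first target along $W^+$. The route goes from $u$ to $t'$ by the walk of (M2). It then follows $W^+$ from the designated visit of $t'$ to the last designated visit of the group. It reaches a member $t$ at a positive step that is at most
$$D(t')-s+j(t)-j(t')=D(t)-s+\lambda(t)-\lambda(t')<D(t)-s/2.$$
In particular its length is below $8n$. Its toll is below $B(1+\log_2 8n)+3B+B\le\alpha/4$. $\Box$

#### 3.2.4. Computing the Tolls and the Strategy

Start with $U=V$ and $\tau=0$. Each *round* consists of the following steps.

1. Mark every $u\in U$ at which some margin is below 1.
2. At every other $u\in U$, run Cover on each class $(s,q)$. Let $k(u,s,q)$ be the number of routes returned. Mark $u$ if a call fails or if $q\,k(u,s,q)>2C_1\Lambda$ for some class.
3. For every unmarked $u$, compute
$$\mathrm{load}(u)=\sum_{s,q}\frac{q\,k(u,s,q)}{s}.$$
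4. If no vertex is marked and $\mathrm{load}(u)\le\tau(u)$ for all $u\in U$, stop successfully.
5. Remove the marked vertices from $U$. If $U$ is empty, report infeasibility. Otherwise replace each $\tau(u)$ by $\max\{\tau(u),\lceil\Delta\,\mathrm{load}(u)\rceil/\Delta\}$.

There are $O(\Lambda)$ scales and $O(\Lambda)$ rounded demands, and $\sum_s1/s\le2$. Hence all loads and tolls are $O(\Lambda^2)$, and $\sum_{s,q}q\,k(u,s,q)=O(\Lambda^3)$ at unmarked vertices. For large $C_2$ it follows that
$$\tau(u)\le B/2,\qquad \sum_{s,q}q\,k(u,s,q)\le B.\tag{3}$$
Every round but the last removes a vertex or raises a toll by at least $1/\Delta$. There are thus $O(n\Delta\Lambda^2)$ rounds, and the running time is polynomial.

On success we return a route strategy on $U$, with the routes of the last round. At $u$, each route of class $(s,q)$ is adopted with probability
$$\frac q\alpha\Big(\frac1s+\frac{\tau(u)}B\Big).\tag{4}$$
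By (3) and the stopping rule, these probabilities sum to at most $2\tau(u)/\alpha\le1$. There are at most $n^2$ routes, each shorter than $8n$. So $O(n^3)$ memory states suffice.

### 3.3. Theoretical Properties

#### 3.3.1. Quality of the Returned Strategy

**Lemma 3.2.** *The returned strategy meets the demands $p/(8192\,\alpha)$, even conditionally on all past memory states.*

*Proof.* An adopted route $P$ is replaced before its end with probability at most $2\tau(P)/\alpha\le1/2$.

Condition on the past up to the arrival at $w_i$. Fix a target $t$, with scale $s$ at $w_i$ and rounded demand $q$. Let $j^*$ be the least $j\ge0$ such that
$$\sum_{a=0}^{j}\Big(\frac1s+\frac{\tau(w_{i+a})}B\Big)\ge\frac1{16}.$$
For $j\le j^*$ we have $j<s/16$. By (3), the walk from $w_i$ to $w_{i+j}$ has toll below $B/8+B/2$, so it is light. Applying (M3) in both directions gives
$$\tfrac{15}{32}s<m(w_{i+j},t)<\tfrac{65}{16}s.$$
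The scale $s'$ of $t$ at $w_{i+j}$ therefore satisfies $s/4\le s'\le4s$.

If the route assigned to $t$ is adopted at turn $i+j$ and completed, it reaches $t$ fewer than $s/16+D(t)-s/8<D(t)$ steps after turn $i$. By (4), it is adopted with conditional probability
$$\pi_j\ge\frac q{4\alpha}\Big(\frac1s+\frac{\tau(w_{i+j})}B\Big).$$
Let $E$ be the event that such an adoption occurs for some $j\le j^*$. On every walk, $\sum_{j\le j^*}\pi_j\ge q/(64\alpha)$. Consequently
$$\Pr(E)=\mathbb E\sum_{j\le j^*}\pi_j\,\mathbf 1\{\text{no such adoption before }j\}\ \ge\ (1-\Pr(E))\frac q{64\alpha}.$$
Thus $\Pr(E)\ge q/(128\alpha)$. The first route so adopted is completed with probability at least $1/2$. Hence $t$ is visited within $D(t)-1$ steps with probability at least $q/(256\alpha)$.

For a near target, $D(t)-1=d(t)$ and $q\ge p(t)/8$, which suffices. For a far target, apply the bound to $\lfloor d(t)/4\Delta\rfloor\ge\lceil d(t)/\Delta\rceil/8$ consecutive windows of $4\Delta$ steps. Since $q\ge p(t)/(2\lceil d(t)/\Delta\rceil)$, the capture probability is at least $1-e^{-p(t)/(4096\alpha)}\ge p(t)/(8192\alpha)$. $\Box$

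#### 3.3.2. Success on Feasible Demands

Suppose that a strategy $\sigma^*$ meets $p$. In this subsection all probabilities refer to $\sigma^*$. Let $V^*$ be the set of vertices that it visits with positive probability. Note that $T\subseteq V^*$. We show that the following invariant holds at the start of every round.

> **(I)** $V^*\subseteq U$, and after every history the next $4\Delta$ steps form a light walk with conditional probability at least $1-\zeta$.

The invariant holds in the first round, where all tolls vanish.

**Lemma 3.3.** *Assume* (I) *and let $u\in V^*$. All margins at $u$ are at least 1, and those of far targets exceed $\Delta$. Every class $(s,q)$ at $u$ is $(2/q)$-coverable. In particular, $u$ is not marked.*

*Proof.* Since $p(t)>\zeta$, each near target $t$ can be reached from $u$ by a nonempty light walk of length at most $d(t)$. Its margin is therefore at least 1.

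Apply this to a target with penetration time $\Delta$, from two vertices of $V^*$, and reverse one of the two walks. This shows that any two vertices of $V^*$ are joined by a nonempty walk of length at most $2\Delta$ and toll below $2B$. Call such a walk a *connection*. A far target thus has margin at least $(2\Delta+1)/2$.

Let $Y$ be a nonempty subset of the class $(s,q)$.

Suppose first that $s\le\Delta/24$. All targets of $Y$ are then near. Continue $\sigma^*$ for $4\Delta$ steps from a history ending at $u$. For each $t\in Y$, the continuation is light and visits $t$ within $d(t)$ steps with probability at least $q-\zeta\ge q/2$. Some light continuation therefore makes counted visits to at least $q|Y|/2$ targets of $Y$.

Suppose next that $s>\Delta/24$. All visits in steps $1,\dots,3\Delta$ are then counted. If $q\le1/n$, a connection to one target of $Y$ suffices.

Otherwise $q\le p(t)/\lceil d(t)/\Delta\rceil$ for all $t\in Y$. Let $N$ be a common multiple of the numbers $\lceil d(t)/\Delta\rceil$, and cut the first $N\Delta$ steps of $\sigma^*$ into $N$ blocks of length $\Delta$. In expectation, each $t\in Y$ is visited in at least $qN$ blocks, and at most $\zeta N$ blocks are not light. So some light block of positive probability visits at least $q|Y|/2$ targets of $Y$. Prefix it with a connection from $u$. The resulting walk has toll below $3B$ and length at most $3\Delta$.

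The last assertion follows from Lemma 3.1. $\Box$

This bound alone is too weak for small scales, since it permits a load of order 1 at every turn. The next lemma improves it. If many different routes are needed to save the targets with small margins, then the last few moves have ruled out a likely set of future positions. An observer cannot learn that much about a future position very often.

Fix a scale $s\le\Delta/24$ and put $\ell=4s$. Using the current tolls, let
$$S(u)=\{t\in T:\ m(u,t)<2s\}.$$
For $u\in V^*$ all these targets are near, by Lemma 3.3.

Define a function $\mu_i^s$ of the history $h_i$ as follows. If $i\ge\ell$ and the walk $w_{i-\ell},\dots,w_i$ is light, draw a fresh, independent continuation of $h_{i-\ell}$. Let $\mu_i^s$ be the probability that it visits some $t\in S(w_i)$ within its first $d(t)$ steps. In all other cases let $\mu_i^s=1$.

**Lemma 3.4.** *Assume that* (I) *has held in all rounds up to the current one, and let $s\le\Delta/24$.*

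*(a) In each of these rounds, every class $(s,q)$ at $w_i$ was $(2\mu_i^s/q)$-coverable.*

*(b) For every history $h_k$,*
$$\mathbb E\Big[\sum_{i=k}^{k+4\Delta}\mu_i^s\ \Big|\ h_k\Big]=O(s\log n).$$

*Proof.* (a) If $\mu_i^s=1$, use Lemma 3.3. Otherwise the last $\ell$ steps are light. Margins never increase, so the class is contained in $S(w_i)$.

Let $Y$ be a nonempty subset of the class. Let $F$ count the targets $t\in Y$ that the fresh continuation visits within $d(t)$ steps. Set $F=0$ if its first $4\Delta$ steps are not light. Then $\mathbb EF\ge q|Y|/2$, while $\Pr(F>0)\le\mu_i^s$. Some outcome therefore has $F\ge q|Y|/(2\mu_i^s)$.

From $w_i$, retrace the last $\ell$ steps and then follow that outcome for $4\Delta$ steps. This walk lies in $V^*$ and has toll below $2B$, under the current tolls and hence under all earlier ones. It visits each of these targets by step $4s+d(t)$, so the visits are counted.

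(b) The terms with $i<k+\ell$ contribute at most $\ell$. Since $\Delta\ge24$, the other indices can be split into at most nine intervals of at most $\lfloor\Delta/2\rfloor$ indices each. Fix one interval and let $J$ be the turn just after it. Every $i$ in the interval satisfies $i<J\le i+\Delta/2$.

Fix such an $i$ and a history $h_i$ whose last $\ell$ steps are light. Let $\nu$ be the law of $w_J$ given $h_i$, and $\nu^-$ its law given $h_{i-\ell}$. Let $Z$ be the set of vertices that have a light walk, possibly empty, of length at most $i-\ell+d(t)-J$ to some $t\in S(w_i)$. We claim that
$$\nu(Z)\le\zeta,\qquad\nu^-(Z)\ge\mu_i^s-\zeta.\tag{5}$$
Both bounds use the following consequence of (M1).

> $(*)$ Every nonempty walk from $w_i$ to $t\in S(w_i)$ with toll below $2B$ is longer than $d(t)-\ell$.

If $w_i,\dots,w_J$ were light and $w_J\in Z$, concatenation would contradict $(*)$. So (I) gives the first bound.

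For the second bound, suppose that the fresh continuation of $h_{i-\ell}$ is light for $4\Delta$ steps and visits some $t\in S(w_i)$ at a turn $J'$ with $i-\ell<J'\le i-\ell+d(t)$. This has probability at least $\mu_i^s-\zeta$. Retracing $\ell$ steps from $w_i$ and then following the continuation reaches $t$ in $J'-i+2\ell$ steps. By $(*)$,
$$J'>i+d(t)-3\ell\ge i+\Delta-12s\ge J.$$
The position of the continuation at turn $J$ therefore belongs to $Z$. This proves (5).

Relative entropy dominates the squared Hellinger distance, and $(x-y)^2\ge x^2/2-y^2$. Hence
$$\mathrm{KL}(\nu\,\|\,\nu^-)\ge\sum_{z\in Z}\Big(\sqrt{\nu^-(z)}-\sqrt{\nu(z)}\Big)^2\ge\frac{\nu^-(Z)}2-\nu(Z).$$
With (5), this gives $\mu_i^s\le2\,\mathrm{KL}(\nu\,\|\,\nu^-)+3\zeta$.

Now work under the law conditioned on $h_k$. For $k\le j\le J$, let $e_j$ be the conditional entropy $H(w_J\mid w_0,\dots,w_j)$, which lies in $[0,\ln n]$. The expectation of $\mathrm{KL}(\nu\,\|\,\nu^-)$ over all $h_i$ is $e_{i-\ell}-e_i$. The last $\ell$ steps fail to be light with probability at most $\zeta$. Thus
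$$\mathbb E[\mu_i^s\mid h_k]\le2(e_{i-\ell}-e_i)+4\zeta.$$
Over one interval the differences telescope to at most $\ell\ln n$. The whole sum is at most $\ell+18\ell\ln n+16\Delta\zeta=O(s\log n)$. $\Box$

To turn expectations into tail bounds we use a standard discrete form of Khasminskii's lemma.

**Lemma 3.5.** *Let $X_1,\dots,X_N\in[0,\gamma]$ be adapted to a filtration $(\mathcal F_j)_{j\ge0}$, where $\gamma>0$. Suppose that $\mathbb E[\sum_{i>j}X_i\mid\mathcal F_j]\le\gamma$ for all $j$. Then $\Pr(\sum_iX_i>3\gamma r\mid\mathcal F_0)\le2^{-r}$ for every integer $r\ge0$.*

*Proof.* Cut the sequence whenever the sum since the previous cut first exceeds $2\gamma$. Each piece has sum at most $3\gamma$. The cuts are stopping times, so by Markov's inequality each further cut has conditional probability at most $1/2$. A total above $3\gamma r$ requires at least $r$ cuts. $\Box$

*Proof of Theorem 2.3.* Suppose that $p$ is feasible and that (I) has held up to the current round. By Lemma 3.3, no vertex of $V^*$ is removed. Let $\tau'$ be the updated tolls.

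The toll $\tau'(w_i)$ exceeds the largest load of $w_i$ in the rounds so far by at most $1/\Delta$. In any of these rounds, a class $(s,q)$ at $w_i$ contributed at most $2C_1\Lambda/s$ to the load, by Lemmas 3.1 and 3.3. If $s\le\Delta/24$, it contributed at most $2C_1\Lambda\mu_i^s/s$, by Lemma 3.4(a). These bounds are the same for all rounds, so nothing accumulates from round to round. We obtain
$$\tau'(w_i)\le O(\Lambda^2)\Big(\frac1\Delta+\sum_{s\le\Delta/24}\frac{\mu_i^s}s\Big).$$

There are $O(\log n)$ scales. By Lemma 3.4(b), after every history the expected $\tau'$-toll of the next $4\Delta$ steps is $O(\Lambda^4)$. The hidden constant does not depend on $B$, so we can choose $C_2$ such that this expectation is at most $K$. A single step has toll $O(\Lambda^2)$, which is then also at most $K$.

Apply Lemma 3.5 with $\gamma=K$ and $r=\Lambda+3$. The next $4\Delta$ steps have $\tau'$-toll at least $B$ with probability at most $\zeta$. Hence (I) holds in the next round.

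It follows that $U$ never becomes empty, so a report of infeasibility is always correct. On success, Lemma 3.2 gives the ratio $\rho=8192\,\alpha=O(\Lambda^6)$. The running time and the memory were bounded in Section 3.2.4. $\Box$

## 4. Hardness of Approximation in Directed Environments

The proof of Lemma 3.4 retraces the last steps of the walk. With one-way corridors this is impossible, and the choices made along a walk can combine into a hard covering problem. This section proves Theorem 2.5.

### 4.1. Problem Formulation

An instance of depth-three Minimum Monotone Satisfying Assignment can be written as a family of nonempty sets $\Gamma(x,b)\subseteq\{1,\dots,M\}$, for $1\le x\le R$ and $1\le b\le Q$. Its optimum is
$$\mathrm{OPT}=\min_{b_1,\dots,b_R}\Big|\bigcup_{x=1}^R\Gamma(x,b_x)\Big|.$$
Dinur and Safra [16] proved that, for every fixed $\delta\in(0,1)$, approximating OPT within $2^{\log^{1-\delta}N}$ is NP-hard, where $N$ is the instance size (see also [17]). After replacing each element by $R^2Q$ copies, we may assume that $\mathrm{OPT}\ge R^2Q$.

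### 4.2. The Reduction

Let $L=2M+1$ and $\Pi=RL+1$. Each vertex has a *phase* in $\{0,\dots,RL\}$. The graph has three kinds of parts.

- **Corridors.** There are vertices $f_0,\dots,f_R$, where $f_x$ has phase $xL$, and an arc from $f_R$ to $f_0$. For each $(x,b)$, *corridor* $(x,b)$ is a path of $L$ arcs from $f_{x-1}$ to $f_x$ with its own interior vertices.
- **Tracks.** For each $x$ and each element $j$, *track* $(x,j)$ is a path with $L-1$ vertices, of phases $(x-1)L+1,\dots,xL-1$. Its first vertex receives an arc from $f_{x-1}$. Its last vertex has an arc to each *station* of $(x,j)$. The stations have phase $xL$. They are one plain station, and one target $t(x,b,j)$ for each $b$ with $j\in\Gamma(x,b)$. Each station has an arc to the first vertex of track $(x+1,j)$, or to $f_0$ if $x=R$.
- **Chains.** The targets $t(x,b,j)$, in increasing order of $j$, are joined into a directed path $C(x,b)$. Its first vertex receives an arc from every plain station of phase $xL$. It also receives an arc from the last interior vertex of every corridor $(x,b')$ with $b'\ne b$.

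Call the arcs within a chain, and those from a plain station to a chain, *slow*. Slow arcs preserve the phase. Every other arc increases it by one modulo $\Pi$.

The targets $t(x,b,j)$ have penetration time $\Pi+L-1$. The only other target is $f_R$, with penetration time $3\Pi$. The graph is strongly connected and has polynomial size. Every cycle passes through $f_0$. A *lap* is the part of a walk between consecutive visits to $f_0$.

### 4.3. Theoretical Properties

**Lemma 4.1.** $\mathrm{val}=\Omega(1/\mathrm{OPT})$.

*Proof.* Let $b_1,\dots,b_R$ be optimal, with union $\Gamma^*$. The patroller follows these rules.

- At $f_0$, with probability $1/2$ it enters track $(1,j)$ for a uniform $j\in\Gamma^*$. Otherwise it enters corridor $(1,b_1)$.
- At $f_x$ with $0<x<R$, it enters track $(x+1,1)$ with probability $1/(4R)$. Otherwise it enters corridor $(x+1,b_{x+1})$.
- At phase $xL-1$, it *sweeps* each accessible chain $C(x,b)$ with probability $1/(4RQ)$. That is, it traverses the whole chain, entering through the plain station if it is on a track. All $b$ are accessible from a track, and all $b\ne b_x$ from corridor $(x,b_x)$.
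- If it does not sweep, it moves from the corridor to $f_x$. From track $(x,j)$ it moves to $t(x,b_x,j)$ if that target exists, and to the plain station otherwise. Slow arcs are used only in sweeps.

Call the sweeps, and the moves from $f_x$ to a track with $x>0$, *deviations*. A lap offers at most $2R$ occasions to deviate, each taken with probability at most $1/(4R)$. Avoiding all unwanted deviations for two laps therefore costs only a constant factor in probability. A sweep uses at most $M$ slow arcs.

Suppose that $t(x,b,j)$ is attacked when the patroller has phase $\varphi$. There are three cases.

1. *$\varphi\ge xL$.* With probability $\Omega(1/(RQ))$, the patroller finishes any sweep in progress, completes the lap, enters a track at $f_0$, and sweeps $C(x,b)$.
2. *$\varphi<xL$, and the patroller is not in the interior of corridor $(x,b)$.* With probability $\Omega(1/(R^2Q))$ it sweeps $C(x,b)$ in the current lap, first moving to a track if necessary.
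3. *The patroller is in the interior of corridor $(x,b)$.* Then $b=b_x$ and $j\in\Gamma^*$. With probability $\Omega(1/\mathrm{OPT})$ it makes no deviation and enters track $(1,j)$ in the next lap.

In the first two cases the target is reached within $\Pi+2M=\Pi+L-1$ steps. In the third case it is reached after $\Pi+xL-\varphi\le\Pi+L-1$ steps. Finally, from any position, $f_R$ is reached within $M+2\Pi\le3\Pi$ steps with constant probability. Since $\mathrm{OPT}\ge R^2Q$, the lemma follows. $\Box$

**Lemma 4.2.** $\mathrm{val}\le3\log_2(6\,\mathrm{OPT})/\mathrm{OPT}$.

*Proof.* Take a strategy of value $p>0$ and a history ending at $f_0$. Say that the lap starting there *charges* $j$ when it reaches the first interior vertex of a corridor $(x,b)$ with $j\in\Gamma(x,b)$.

Let $E_j$ be the event that the *following* lap visits a target $t(\cdot,\cdot,j)$ before using any slow arc. Without slow arcs, a lap that reaches a track or station with index $j$ keeps that index until it returns to $f_0$. The events $E_j$ are therefore disjoint.

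When $j$ is charged in corridor $(x,b)$, the target $t(x,b,j)$ can no longer be reached in the current lap. Reaching it in the following lap takes $\Pi+L-1$ steps, plus one for each slow arc used. A capture thus implies $E_j$. So $E_j$ has conditional probability at least $p$ at the moment of charging.

By disjointness, one step charges at most $1/p$ elements. Moreover, for every history $g$ within the lap,
$$p\cdot\mathbb E[\text{number of elements first charged after }g\mid g]\le\sum_j\Pr(E_j\mid g)\le1.$$
A lap that visits $f_R$ traverses a corridor for every $x$, so it charges at least OPT distinct elements. Apply Lemma 3.5 with $\gamma=1/p$ and the largest integer $r<p\,\mathrm{OPT}/3$. A lap visits $f_R$ with conditional probability at most $2^{1-p\,\mathrm{OPT}/3}$.

Starting at $f_0$, only the next three laps can visit $f_R$ within $3\Pi$ steps. Hence $p\le6\cdot2^{-p\,\mathrm{OPT}/3}$. Either $p<1/\mathrm{OPT}$, or this inequality gives $p\,\mathrm{OPT}\le3\log_2(6\,\mathrm{OPT})$. $\Box$

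*Proof of Theorem 2.5.* By Lemmas 4.1 and 4.2, $1/\mathrm{val}$ determines OPT within a factor $O(\log N)$. Since $n=N^{O(1)}$, an approximation of $\mathrm{val}$ within $2^{\log^{1-\delta}n}$ approximates OPT within $2^{\log^{1-\delta/2}N}$ for large $N$. This is NP-hard by [16]. $\Box$

## 5. Extending the Framework

Theorem 2.3 has consequences for two variants of the undirected model.

### 5.1. Deterrence under Uncertain Valuations

In [3], the intruder gains the value of the target from a successful attack, loses a penalty $\epsilon>0$ if captured, and gets 0 by staying out. Suppose there are finitely many intruder types $\theta$, with valuations $v_\theta(t)\in[v_{\min},v_{\max}]$ and $v_{\min}>0$. All these numbers are rational. A strategy *deters* if staying out is a best response for every type.

**Corollary 5.1.** *If some strategy deters with penalty $\epsilon$ in an undirected setting, then one can compute in polynomial time a strategy that deters with penalty $\rho\,(\epsilon+v_{\max})$, where $\rho=O\big(\log^6(n(1+\epsilon/v_{\min}))\big)$.*

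*Proof.* Let $v(t)=\max_\theta v_\theta(t)$. Deterrence with penalty $\epsilon$ is equivalent to meeting the demands $p(t)=v(t)/(v(t)+\epsilon)$. Theorem 2.3 gives a strategy that meets $p/\rho$, and
$$\frac{p(t)}\rho\ge\frac{v(t)}{v(t)+\rho(\epsilon+v_{\max})}.\qquad\Box$$

The running time is polynomial in the number of types, and the patroller's own valuations play no role.

### 5.2. Imperfect Detection

Suppose that each visit to the attacked target detects the intruder independently with probability at least $\beta$. Demands that are feasible in this model are also feasible with perfect detection. For such demands $p$, the strategy of Theorem 2.3 captures an attack on $t$ with probability at least $\beta p(t)/\rho$.

## 6. Conclusions

For one patroller with unit-time moves that senses only its current vertex, the optimal capture probability can be approximated within a polylogarithmic factor on every undirected graph. It suffices to remember one route and to replace it with a probability that depends only on the current vertex. Unless P = NP, no polynomial-time algorithm approximates the optimum within a comparable factor on directed graphs.

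We have not optimized the constants or the exponent, and we make no claim about practical performance. The guarantee concerns capture probabilities and deterrence. It does not approximate the general-sum equilibrium payoff when deterrence is impossible. It remains open whether a constant ratio is achievable on undirected graphs, and whether the result extends to several patrollers or to longer sensing ranges.
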